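\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Tr}{\mathrm{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of the iteration bounds for the
double-pivot simplex algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of Yang's theorem that the
double-pivot simplex algorithm solves a non-degenerate linear program with
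$m$ constraints and $n$ variables in at most
$(n-m)\lceil m\frac{\gamma}{\delta}\log(m\frac{\gamma}{\delta})\rceil$
iterations, where all basic variables lie between $\delta$ and $\gamma$.
The variable-elimination estimates of the earlier proofs are replaced by
one geometric series. The proof also removes $m$ from the logarithm,
giving $(n-m)\lceil m\frac{\gamma}{\delta}\log(1+\frac{\gamma}{\delta})\rceil$.
A shortcut in the original pseudocode, which the original proof does not
cover, is treated separately with a bound at most twice Yang's.
\end{abstract}

{\bf Keywords:} Simplex method, double pivot, iteration bound,
linear programming.

{\bf MSC classification:} 90C05, 90C49.

\section{Introduction}

The example of Klee and Minty \cite{km72} shows that Dantzig's simplex
method can take exponentially many iterations. It is therefore natural to
ask which properties of a problem make the method fast. Ye \cite{ye11}
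proved that it is strongly polynomial for Markov Decision Problems (MDP)
with a fixed discount rate. Kitahara and Mizuno \cite{km11,km13} extended
his analysis to general linear programming (LP) problems. Their bounds
depend on the smallest and the largest positive entries, $\delta$ and
$\gamma$, of the basic feasible solutions.

Vitor and Easton \cite{ve18} and Yang \cite{yang} introduced simplex
methods in which two variables may enter the basis together. Yang selects
one by Dantzig's rule and the other by the length of its step. His main
result \cite[Theorem 3.3]{yang} is that this method needs at most
\begin{equation}
(n-m)\Bigl\lceil m\frac{\gamma}{\delta}
\log\Bigl(m\frac{\gamma}{\delta}\Bigr)\Bigr\rceil
\label{yangBound}
\end{equation}
iterations on a non-degenerate problem. The proof follows
\cite{km13,ye11} and has two parts. The short part shows that the
optimality gap decreases geometrically. The longer part is an elimination
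theorem. It selects a variable that carries a fraction $1/m$ of the gap,
bounds its optimal dual slack from below, bounds its later values from
above, and computes when these values drop under $\delta$. This is repeated
$n-m$ times. The same scheme is used for other pivot rules by Tano,
Miyashiro and Kitahara \cite{tmk19} and, recently, by Kitahara
\cite{kitahara}. For MDP, Scherrer \cite{scherrer16} sharpened it by using
the value function state by state.

In this paper, we keep the geometric decrease and dispense with the
elimination theorem. We sample the iterates at equal intervals, so that
each sampled gap exceeds $\gamma/\delta$ times the \emph{sum} of all later
ones. Each sample then has a positive entry that all later samples lack,
and this limits the number of samples to $n-m$. No dual slack is estimated
and no variable is followed through the iterations. Since the gap is never
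split into $m$ shares, $\log(m\gamma/\delta)$ improves to
$\log(1+\gamma/\delta)$.

For $\gamma=\delta$, our count reduces to a known fact: a sequence of
positive subset sums of $d$ nonnegative numbers, each at most half of the
one before, has at most $d$ terms (see \cite{hm23}). Sequences of this kind
come from the analysis of the discrete Newton method by Radzik
\cite{radzik92} and by Goemans, Gupta and Jaillet \cite{ggj17}. Our
contribution is to carry out the count for entries in
$\{0\}\cup[\delta,\gamma]$ and to use it in place of the elimination
theorem.

Vectors and matrices are printed in bold, and $\log$ is the natural
logarithm. As in \cite{km11,yang}, $\lceil r\rceil$ is the least integer
strictly greater than $r$. Section 2 recalls the algorithm. Section 3
proves both iteration bounds of \cite{yang}. Section 4, on which these
proofs do not depend, deals with a shortcut in the pseudocode of
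\cite{yang}. Section 5 concludes the paper.

\section{The double-pivot algorithm}

For $\A\in\R^{m\times n}$, $\bb\in\R^m$ and $\cc\in\R^n$, the problem is
\begin{equation}
\min\ \cc^{\Tr}\x \quad\mbox{subject to}\quad \A\x=\bb,\quad \x\ge\zero.
\label{LP}
\end{equation}
The assumptions are those of \cite{yang}.
\begin{itemize}
\item[1.] $\A$ has rank $m$.
\item[2.] The minimum $z^*$ of (\ref{LP}) is attained.
\item[3.] A non-optimal basic feasible solution $\x^0$ is available.
\item[4.] In every basic feasible solution, every basic variable lies in
$[\delta,\gamma]$, where $\delta>0$.
\end{itemize}

Let $\x$ be a basic feasible solution with basis $B$. Its reduced cost
vector $\bar{\cc}=\cc-\A^{\Tr}\A_B^{-\Tr}\cc_B\in\R^n$ vanishes on $B$, so
$\bar{\cc}^{\Tr}\x=0$. For every feasible $\x'$ we have
$\A(\x'-\x)=\zero$, and hence
\begin{equation}
\cc^{\Tr}\x'-\cc^{\Tr}\x=\bar{\cc}^{\Tr}\x'.
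\label{identity}
\end{equation}
Call $j$ \emph{improving} if $\bar c_j<0$. The usual pivot with entering
index $j$ then has a step-size $\alpha_j$, which is finite by Assumption 2,
and it lowers the objective by $-\bar c_j\alpha_j$. The step-size is the
value of a basic variable after the pivot, so $\alpha_j\ge\delta$. Together
with (\ref{identity}), this shows that $\x$ is optimal exactly when
$\bar{\cc}\ge\zero$.

A superscript $k$ will refer to the $k$th iterate.

\begin{algorithm}[Yang]\label{alg}
Start from $\x^0$. While $\x^k$ has an improving index:
\begin{itemize}
\item Choose $j_1$ with the most negative reduced cost. If there are other
improving indices, choose among them $j_2$ with the largest step-size and
set $J=\{j_1,j_2\}$. Otherwise set $J=\{j_1\}$.
\item Solve (\ref{LP}) with all variables outside $B^k\cup J$ fixed at
zero. This is an LP of dimension at most two. Let $\x^{k+1}$ be an optimal
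vertex of it.
\end{itemize}
\end{algorithm}

The subproblem is posed on a face of the feasible region, so $\x^{k+1}$ is
a basic feasible solution. The single pivot on any $j\in J$ stays in this
face. Therefore
\begin{equation}
\cc^{\Tr}\x^k-\cc^{\Tr}\x^{k+1}\ \ge\ -\bar c^{\,k}_j\alpha^k_j\ >\ 0
\qquad\mbox{for } j\in J.
\label{gain}
\end{equation}
In particular no basis is repeated, and the algorithm reaches an optimizer
after a finite number $T$ of iterations.

\begin{remark}
Algorithm \ref{alg} is the method analyzed in \cite{yang}: Lemma 2.1 and
the proofs of Lemma 3.2 and Theorem 3.2 there take the next iterate to be
optimal for the subproblem. The pivot rule has the same form in
\cite{yv}. The pseudocode of \cite{yang} skips the subproblem in one
special case, which we discuss in Section 4.
\end{remark}

\section{Bounds on the number of iterations}

Fix an optimal basic feasible solution $\x^*$. Let $N^*$ be the set of its
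$n-m$ non-basic indices and let $\s$ be its reduced cost vector. Then
$\s\ge\zero$, and $\s$ vanishes outside $N^*$. Put
\[
\rho=\gamma/\delta,\qquad g_k=\cc^{\Tr}\x^k-z^*,\qquad
\gamma_D^k=\max_j\,(-\bar c^{\,k}_j).
\]
Applying (\ref{identity}) at $\x^k$ and at $\x^*$ gives two expressions for
the gap:
\begin{equation}
g_k=-(\bar{\cc}^k)^{\Tr}\x^*=\s^{\Tr}\x^k .
\label{gap}
\end{equation}
The first one yields the geometric decrease, exactly as in
\cite{km11,km13,ye11}.

\begin{lemma}[Ye; Kitahara and Mizuno]\label{decrease}
For $k<T$, we have $g_k\le\gamma_D^k\|\x^*\|_1$ and
$g_{k+1}\le e^{-\delta/\|\x^*\|_1}g_k$.
\end{lemma}
\begin{proof}
The first inequality follows from (\ref{gap}) and $\x^*\ge\zero$. By
(\ref{gain}) with $j=j_1$, we get
$g_k-g_{k+1}\ge\gamma_D^k\delta\ge\delta g_k/\|\x^*\|_1$. Now use
$1-t\le e^{-t}$.
\end{proof}

Yang's first bound \cite[Theorem 3.1]{yang} is immediate, and we include
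his argument for completeness. Let $\delta_D$ be the least value of
$-\bar c^{\,k}_j$ over all $k<T$ and all improving $j$. Let $\gamma_\ell$
be the minimum over $k<T$ of the largest step-size of an improving index
at $\x^k$.

\begin{theorem}\label{first}
Algorithm \ref{alg} satisfies
\[
T\le\frac{\cc^{\Tr}\x^0-z^*}{\delta_D\gamma_\ell}
\le\frac{\gamma_D^0\|\x^*\|_1}{\delta_D\gamma_\ell}.
\]
\end{theorem}
\begin{proof}
The set $J$ always contains an improving index of largest step-size. Summing
(\ref{gain}) for these indices gives $T\delta_D\gamma_\ell\le g_0$, and
Lemma \ref{decrease} bounds $g_0$.
\end{proof}

We now prove the main theorem.

\begin{theorem}\label{main}
Algorithm \ref{alg} satisfies
\[
T\le(n-m)L,\qquad\mbox{where}\quad
L=\Bigl\lceil\frac{\|\x^*\|_1}{\delta}
\log\Bigl(1+\frac{\gamma}{\delta}\Bigr)\Bigr\rceil .
\]
In particular, $T$ is at most the number (\ref{yangBound}).
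\end{theorem}
\begin{proof}
Call $\x^k$ a \emph{sample} if $0\le k<T$ and $L$ divides $k$. There are at
least $T/L$ samples. By Lemma \ref{decrease}, the gap shrinks by a factor
of at least $1+\rho$ from one sample to the next.

Let $\x^k$ be a sample, and let $\w$ be the sum of the finitely many later
samples ($\w=\zero$ if there are none). By (\ref{gap}), $\s^{\Tr}\w$ is the
sum of their gaps. Since $g_k>0$,
\begin{equation}
\rho\,\s^{\Tr}\w\ <\ \rho\sum_{i=1}^{\infty}\frac{g_k}{(1+\rho)^{i}}
\ =\ g_k\ =\ \s^{\Tr}\x^k .
\label{key}
\end{equation}
As $\s$ is nonnegative and vanishes outside $N^*$, some $j\in N^*$ has
$\rho w_j<x_j^k\le\gamma$. Thus $x_j^k>0$ and $w_j<\delta$, and
Assumption 4 forces $w_j=0$. In other words, $\x^k$ is the last sample
whose $j$th entry is positive. Each $j\in N^*$ has at most one such last
sample, so there are at most $n-m$ samples. Hence $T\le(n-m)L$.

For $m\ge2$, the bound (\ref{yangBound}) follows from
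$\|\x^*\|_1\le m\gamma$ and $1+\rho\le m\rho$. For $m=1$, there are at most
$n$ bases, so $T\le n-1$, which is at most (\ref{yangBound}).
\end{proof}

\begin{remark}
The proof applies to any rule that moves between basic feasible solutions
and gains at least as much as Dantzig's pivot. Examples are Dantzig's rule,
the best improvement rule, and the double pivot of \cite{ve18}. It thus
also replaces $\log(m\rho)$ by $\log(1+\rho)$ in the iteration bounds of
\cite{km11,km13}. The argument is unchanged if $L$ is defined with the
ordinary ceiling.
\end{remark}

The two applications in \cite{yang} improve accordingly. If $\A$ is totally
unimodular, the entries of every $\A_B^{-1}$ are $0$ or $\pm1$. For
integral $\bb$, the basic variables are then integers not exceeding
$\|\bb\|_1$. Under our assumptions they are positive, so we may take
$\delta=1$ and $\gamma=\|\bb\|_1$.

\begin{corollary}
If $\A$ is totally unimodular and $\bb$ is integral, then, under
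Assumptions 1--4,
$T\le(n-m)\bigl\lceil m\|\bb\|_1\log(1+\|\bb\|_1)\bigr\rceil$.
\end{corollary}

Next, consider Ye's LP formulation of an MDP with $m$ states, $n$ actions
and discount rate $\theta<1$. In each of its basic feasible solutions, the
basic variables are at least $1$ and add up to $m/(1-\theta)$ \cite{ye11}.
We may therefore take $\delta=1$ and $\gamma=\|\x^*\|_1=m/(1-\theta)$.

\begin{corollary}
For such an MDP,
$T\le(n-m)\bigl\lceil\frac{m}{1-\theta}
\log\bigl(1+\frac{m}{1-\theta}\bigr)\bigr\rceil$.
\end{corollary}

\section{The one-row shortcut}

Call an iteration \emph{special} if $|J|=2$ and all positive entries of the
two columns $\A_{B^k}^{-1}\A_J$ lie in a single row. Call it
\emph{ordinary} otherwise. In a special iteration, the pseudocode of
\cite{yang} takes the single pivot with the longest step instead of solving
the subproblem.

Theorem \ref{first} and its proof remain valid with this shortcut. The
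geometric decrease, on which the proof of (\ref{yangBound}) in \cite{yang}
also rests, does not. Consider
\[
\min\ -20x_2-x_3\quad\mbox{subject to}\quad
x_1+2x_2+x_3=2,\quad\x\ge\zero,
\]
for which $m=\delta=1$ and $\gamma=2$. The shortcut moves from $(2,0,0)$ to
$(0,0,2)$. The gap falls from $20$ to $18$, whereas the factor
$1-\delta/(m\gamma)$ used in \cite{yang} requires at most $10$. So neither
that proof nor Theorem \ref{main} covers this variant. We do not claim the
exact bound (\ref{yangBound}) for it, but we can prove a bound that is at
most twice as large.

\begin{theorem}
With the shortcut, the algorithm stops after at most
$(n-m)\lceil m\rho\log(m\rho^2)\rceil$ iterations.
\end{theorem}
\begin{proof}
Put $K=m\rho$. Every iteration lowers the gap. By the proof of Lemma
\ref{decrease}, Dantzig's pivot at $\x^k$ gains at least $g_k/K$, and an
ordinary iteration multiplies the gap by at most $e^{-1/K}$.

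We label each iteration $k$ by an index $r$ with $s_rx_r^k\ge g_k/K$. In an
ordinary iteration, take the largest of the at most $m$ nonzero terms of
$\s^{\Tr}\x^k$. In a special iteration, the two single pivots have the same
leaving variable $x_r$ and decrease no other variable. If $\uu$ is the
result of Dantzig's pivot, then
$g_k/K\le\s^{\Tr}(\x^k-\uu)\le s_rx_r^k$, and we take this $r$. In both
cases $r\in N^*\cap B^k$, $s_r>0$, and
\begin{equation}
\delta s_r\le g_k\le K\gamma s_r .
\label{window}
\end{equation}

A special pivot divides the pivot row of the tableau by a positive number
and adds nonnegative multiples of it to the other rows, including the
reduced cost row. Hence a column that is nonnegative, reduced cost
included, stays so. The column of a basic variable is of this kind. A
variable that leaves in a special iteration therefore cannot enter again
while the iterations remain special. It follows that if iterations $k<l$
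have the same label, one of $k,\ldots,l-1$ is ordinary.

If the label $r$ is used $p+1$ times, at least $p$ ordinary iterations
separate the first and the last of the corresponding iterates. By
(\ref{window}), $\delta s_r\le e^{-p/K}K\gamma s_r$, that is,
$p\le K\log(K\rho)$. So each of the $n-m$ possible labels is used at most
$\lceil K\log(K\rho)\rceil$ times.
\end{proof}

\section{Conclusion}

The main iteration bound of the double-pivot algorithm follows from the
geometric decrease of the gap and the single comparison (\ref{key}). This
comparison makes the elimination theorem unnecessary and removes the number
of constraints from the logarithm. It applies to every pivot rule that
gains at least as much per iteration as Dantzig's rule.

\end{document}
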